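# AN ALGORITHM FOR RESTRICTED ISOTONIC REGRESSIONS ON A GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's pooling algorithm uses isotonic regressions of the same data on many different subsets. We determine how much work such problems can share on a square grid of $m$ points with integer data and weights. Each subset may be any intersection of an upper set with a lower set, and we ask for the fitted value at one point together with its level set. For $q\le m$, any $q$ such problems can be solved exactly in $m\sqrt q$ operations, apart from factors logarithmic in $m$ and in the size of the integers. For every polynomial rate of growth of $q$ in this range, the exponent cannot be lowered, even for rectangles, unless all-pairs shortest paths can be computed in truly subcubic time.

Key Words: Isotonic regression, restricted solution, lower set, least squares, lattice path, min-plus product.

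AMS Classification numbers 62G08, 68Q25, 90C20

## 1. Introduction.

Let $X$ be a partially ordered set of $m$ points, carrying a real function $g$ and a positive weight function $w$. For $C\subset X$, the *restricted solution* $g_C^*$ is the function that minimizes

$$\sum_{x\in C}(g(x)-h(x))^2w(x)$$

among the isotonic functions $h$ on $C$.

Restricted solutions are the main tool of Dykstra (1981). He decides where to pool a minimal violator by solving the problem on a lower set. His Lemma 2.3 treats the intersections of an upper set with a lower set, which we call *convex* sets. He also observes that part of one restricted solution can often be carried over to the next. This raises a question. How much cheaper are $q$ restricted problems with the same data than $q$ unrelated problems?

Merely writing out $q$ solutions can take $qm$ steps, so we ask for one pool at a time. A *request* consists of a convex set $C$ and a point $z\in C$. Its answer is the number $g^*_C(z)$ and the level set of $g_C^*$ that contains $z$. Three special cases are understood.

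i) *Simple order.* Here $C$ is an interval, and $g^*_C$ is the slope of the greatest convex minorant of part of the cumulative sum diagram (Barlow, Bartholomew, Bremner and Brunk (1972)). The convex hull trees of Overmars and van Leeuwen (1981) therefore answer a request in polylogarithmic time. Stout (2008) treats all initial intervals in linear total time.

ii) *One problem on a grid.* From now on $X=\{1,\ldots,n\}^2$ with the coordinatewise order, so that $m=n^2$. Spouge, Wan and Wilbur (2003) solve one problem in $O(m^2)$ operations. Suppose that $g$ and $w$ are integer-valued, with $|g|\le U$ and $1\le w\le U$, and let $\tilde O$ suppress fixed powers of $\log(mU)$. The partitioning method of Stout (2013) then takes $\tilde O(m)$ operations. Applied to each request in turn it takes $\tilde O(qm)$, and we know of no better earlier bound.

iii) *One threshold on a grid.* For a given $t$, the set $\{g_C^*\le t\}$ is described by a shortest path in a planar graph. When $C$ is a rectangle, only the ends of the path depend on $C$. Fakcharoenphol and Rao (2006) find $q$ distances in such a graph in $\tilde O(m+q\sqrt m)$ operations.

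Two difficulties stand in the way of combining ii) and iii).

1) There are exponentially many convex sets, and a pool of one restricted solution may be dissolved in another.

2) Each request leads to its own thresholds, and a change of threshold alters the lengths throughout the graph.

We show that, for integer data, $q$ requests can nevertheless be answered in

$$\tilde O\big(m\sqrt q+q\sqrt m\big) \tag{1.1}$$

operations (Theorem 3.1). The first term dominates when $q\le m$. The second is the time needed to read the outlines of the sets. In particular, after $\tilde O(m^{3/2})$ operations of preparation, any request costs only $\tilde O(\sqrt m)$.

The first term cannot be improved by a power of $m$, provided that the usual hypothesis on all-pairs shortest paths holds (Theorem 4.1). This is so for $q=m^\gamma$ with any fixed $0<\gamma\le1$, even if all the sets are rectangles known in advance. The proof uses unequal weights when $\gamma<1$.

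Several of our tools are borrowed. Tables of distances across the blocks of a grid come from Apostolico, Atallah, Larmore and McFaddin (1990). Crochemore, Landau and Ziv-Ukelson (2003) pass through such blocks by the monotone matrix searching of Aggarwal et al. (1987). Korogi (2026) stores envelopes that cross once in persistent trees, for a range problem on increasing subsequences. Abboud and Dahlgaard (2016) encode min-plus products in grids whose edge lengths are updated. Our tables must serve all thresholds at once, and in our lower bound the data never change.

## 2. Justification of Algorithm.

In this section $g$ and $w$ may be real. For $A,C\subset X$, put

$$\ell_A(t)=\sum_{x\in A}(g(x)-t)w(x),\qquad \Phi_C(t)=\min_L\ell_L(t),\qquad S_C(t)=\{x\in C;\ g_C^*(x)\le t\}.$$

The minimum is over the lower sets $L$ of $C$, including the empty set. The first lemma is standard; compare Barlow et al. (1972) and Hochbaum and Queyranne (2003).

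**Lemma 2.1.** The set $S_C(t)$ attains $\Phi_C(t)$ and contains every other minimizer. It is the only minimizer if $t$ is not a value of $g_C^*$. Each value of $g_C^*$ is the weighted average of $g$ over its level set, and

$$\Phi_C(t)=\sum_{x\in S_C(t)}(g^*_C(x)-t)w(x). \tag{2.1}$$

**Proof.** Write $h=g_C^*$. If $L$ is a lower set, then $h-\epsilon 1_L$ is isotonic for $\epsilon>0$, and so $\sum_L(g-h)w\ge0$. If $L=S_C(t)$, small negative $\epsilon$ are also allowed, so equality holds. Taking differences gives the statement about averages. Moreover,

$$\ell_L(t)\ \ge\ \sum_L(h-t)w\ \ge\ \sum_{S_C(t)}(h-t)w\ =\ \ell_{S_C(t)}(t).$$

The second inequality is strict unless $\{h<t\}\subset L\subset\{h\le t\}$. ∎

Dykstra removes the points above a given point $x$. If we also know the solution with the points below $x$ removed, only one new number is needed to obtain $g_C^*$.

**Lemma 2.2.** Let $x\in C$ and $c=g_C^*(x)$, and put

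$$A=C-\{y;\ y\ge x\},\qquad B=C-\{y;\ y\le x\},\qquad \Delta=\Phi_A-\ell_{C-B}-\Phi_B .$$

Then $\Delta(t)\ge0$ if and only if $t\ge c$, and

$$S_C(t)=\begin{cases}S_A(t),&t<c,\\ (C-B)\cup S_B(t),&t\ge c.\end{cases} \tag{2.2}$$

**Proof.** The lower sets of $C$ that omit $x$ are the lower sets of $A$. Those that contain $x$ are the sets $(C-B)\cup L$ with $L$ a lower set of $B$. Thus $\Delta(t)\ge0$ exactly when some minimizer contains $x$. By Lemma 2.1, this means that $t\ge c$. The largest minimizer belongs to the first family when $t<c$ and to the second when $t\ge c$. In either case it is the largest minimizer within its family. ∎

Picture the point $(i,j)$ as the unit cell $[i-1,i]\times[j-1,j]$, and call the corners of the cells *vertices*. A *path* moves between vertices by unit steps to the right or downward. The lower sets of a rectangle are the sets of cells beneath the paths from its upper left vertex to its lower right vertex. We assume $n\ge2$.

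**Lemma 2.3.** Let $Q\subset X$ be a square of side $k$, and let $p'$ be a vertex on its boundary. All rectangles $R\subset Q$ with lower right vertex $p'$ can be prepared together in $O(k^2\log^2n)$ operations. Afterward, for any such $R$ and any $t$, the number $\Phi_R(t)$ costs $O(\log n)$ operations, and the path bounding $S_R(t)$ costs $O(1)$ operations per step.

**Proof.** The *list* of $R$ consists of the distinct values of $g_R^*$ in increasing order, each with the total weight of its level set. Keep the list in a balanced search tree. Each node records the sum of the weights in its subtree and the sum of the products of value and weight. By (2.1), one descent gives $\Phi_R(t)$ and its slopes at $t$.

Such trees can be split at a value, or concatenated, in $O(\log n)$ operations (Tarjan (1983)). If the affected nodes are copied rather than overwritten, the old trees remain usable (Sarnak and Tarjan (1986)).

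Treat the rectangles in order of increasing area. Apply Lemma 2.2 with $C=R$ and with $x$ the upper left point of $R$. Then $A$ is $R$ without its top row, and $B$ is $R$ without its left column. Each is empty or has already been treated. The coefficients of $\ell_{R-B}$ come from partial sums of $w$ and $gw$ over $Q$.

The sign of $\Delta(t)$ decides whether $t<c$, and it costs $O(\log n)$ operations. A descent through each of the two trees therefore locates $c$ among the values in both lists in $O(\log^2n)$ operations. On the resulting interval, which may be unbounded, $\Delta$ is affine. It is negative to the left of $c$ and zero at $c$, so a linear equation gives $c$.

By (2.2), the list of $R$ consists of the entries of $A$ below $c$, one entry $c$, and the entries of $B$ above $c$. The new entry receives the remaining weight of $R$. A bounded number of splits and concatenations produces its tree.

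Finally, store $c$ with $R$. By (2.2), the path bounding $S_R(t)$ starts downward and continues in $A$ if $t<c$. Otherwise it starts to the right and continues in $B$. Once the remaining rectangle is empty, the path is forced. ∎

Now fix a convex set $C$ and a number $t$. Give vertical steps length zero. Give a horizontal step the length $\ell_D(t)$, where $D$ is the set of points of $C$ beneath it in its column. A path from $(0,n)$ to $(n,0)$ that bounds the lower set $L$ then has length $\ell_{L\cap C}(t)$. The sets $L\cap C$ are exactly the lower sets of $C$, so the shortest length is $\Phi_C(t)$. Let $d(p,p')$ be the shortest length from $p$ to $p'$, with $d(p,p')=\infty$ if there is no path.

The *entrances* of a square are the vertices on its left and top sides. Its *exits* are those on its bottom and right sides. Suppose that the vertices carry labels $\lambda$. To *cross* the square is to replace the label of each exit $p'$ by

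$$\min_{p\ \text{an entrance}}\ [\lambda(p)+d(p,p')] \tag{2.3}$$

whenever this is smaller.

**Lemma 2.4.** If its entrances have finite labels, a square of side $k$ can be crossed with $O(k\log 2k)$ evaluations of $d$ and $O(k\log 2k)$ further operations.

**Proof.** Number the entrances $p_0,\ldots,p_{2k}$ along the boundary from the lower left vertex to the upper right vertex. Number the exits $p'_0,\ldots,p'_{2k}$ in the same way. Put $E(\mu,\mu')=\lambda(p_\mu)+d(p_\mu,p'_{\mu'})$. For $\mu<\nu$ and $\mu'<\nu'$,

$$E(\mu,\mu')+E(\nu,\nu')\le E(\mu,\nu')+E(\nu,\mu'). \tag{2.4}$$

Indeed, if the right side is finite, the ends of its two paths alternate around the square. The paths therefore share a vertex, and we may exchange their tails.

Every exit can be reached from the upper left vertex, so each minimum (2.3) is finite. Suppose that the first minimizing entrance is $\nu$ for the exit $\mu'$, and is $\mu<\nu$ for a later exit $\nu'$. Then $E(\mu,\mu')>E(\nu,\mu')$ and $E(\nu,\nu')\ge E(\mu,\nu')$, contrary to (2.4). Hence the first minimizing entrance is a nondecreasing function of the exit.

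Find it for the middle exit by inspection. Then treat the earlier and the later exits recursively, each with its own range of entrances. There are $O(\log 2k)$ levels of recursion, and each uses $O(k)$ evaluations. ∎

Suppose that $n$ is a power of two. A *tiling* is a sequence of squares obtained from the single square $X$ by repeatedly replacing a square with its quarters, in the order upper left, upper right, lower left, lower right. The squares that can arise in this way are called *standard*.

**Theorem 2.1.** Label each entrance of $X$ with its distance from $(0,n)$, and label all other vertices $\infty$. Cross the squares of any tiling in order. Then the entrances of each square have finite labels when it is reached, and at the end $\lambda(n,0)=\Phi_C(t)$.

**Proof.** Labels never increase, and every finite label is the length of a path from $(0,n)$. Let $Q$ be a tile, or a square that was divided in forming the tiling. We claim that, once its tiles have been crossed, each exit label of $Q$ is at most (2.3), computed from the labels held before the first of them.

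For a tile this is the definition. Otherwise, take a path from an entrance of $Q$ to an exit of $Q$. It starts at an entrance of some quarter. Follow it for as long as it stays in that closed quarter. It stops at an exit of the quarter. If the path continues, this vertex is an entrance of the quarter to the right or below, in which its next step lies. The path thus falls into pieces running from entrances to exits of quarters, in the order in which those quarters are crossed. The claim follows by induction.

In particular, finite labels on the entrances of $Q$ give finite labels on its exits. Each entrance of a quarter is an entrance of $Q$ or an exit of an earlier quarter. This proves the first assertion. The claim for $Q=X$ proves the second. ∎

## 3. The Algorithm.

Let $g$ and $w$ be integer-valued, with $|g|\le U$ and $1\le w\le U$. A convex set is presented as $C=L_2-L_1$, where the lower sets $L_1$ and $L_2$ are given by their $n$ column heights. A level set is reported as one interval in each column. An operation is an arithmetic operation, comparison or memory access on integers of $O(\log mU)$ bits.

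Choose a parameter $s$ with $1\le s\le n$. We may take $n$ and $s$ to be powers of two, by rounding $s$ down and adding unused rows and columns at the top and right.

*Preparation.* Form the partial sums of $w$ and $gw$ in every column. For every standard square of side at most $s$, form its two-way partial sums, and apply Lemma 2.3 to each of its exits.

*Request $(C,z)$.*

a) Say that a lower set *cuts* a square if it contains some but not all of its points. This is tested at the least and greatest points of the square. Starting from $X$, divide each square that has side greater than $s$ or is cut by $L_1$ or $L_2$. Every resulting tile is contained in $C$ or disjoint from $C$.

b) For a trial value $t$, cross the tiles as in Theorem 2.1. With each new label, record the entrance and the earlier record from which it came. Trace these records back from $(n,0)$ to obtain a shortest path. Fill in its pieces by Lemma 2.3 in tiles contained in $C$, and arbitrarily in the other tiles.

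c) Let $Z$ be the least power of two exceeding $2(mU)^2$. The trial values are the odd multiples of $1/Z$ in $[-U-1,U+1]$. By bisection, find consecutive trial values $t'<t''$ with $z\notin S_C(t')$ and $z\in S_C(t'')$. Report the set $S_C(t'')-S_C(t')$ and its weighted average.

The cost of crossing a tile depends on its side rather than its area, so we need the following bound.

**Lemma 3.1.** The sides of the tiles in step a) add up to at most $m/s+8n\log_2s$.

**Proof.** The tiles of side $s$ contribute at most $m/s$. The standard squares of side $k$ lie along fewer than $2n/k$ rising diagonals. Of two squares on one such diagonal, every point of the first precedes every point of the second. A lower set therefore cuts at most one square on each diagonal.

It follows that, for $k\le s$, at most $4n/k$ squares of side $k$ are divided. The sides of their quarters add up to at most $8n$. Now sum over $k=2,4,\ldots,s$. ∎

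**Theorem 3.1.** On a square grid of $m$ points, with integer data and weights bounded by $U$, the preparation takes $\tilde O(ms)$ operations. Each request is then answered exactly in $\tilde O(m/s)$ operations. Consequently any $q$ requests can be answered in $\tilde O(m\sqrt q+q\sqrt m)$ operations, even if each depends on the earlier answers.

**Proof.** There are $m/k^2$ standard squares of side $k$, each with $2k+1$ exits. By Lemma 2.3 they cost $O(mk\log^2n)$ together. The sum over $k=1,2,4,\ldots,s$ is $O(ms\log^2n)$.

Consider step b). Let $p=(u,v)$ be an entrance and $p'=(u',v')$ an exit of a tile, with $u\le u'$ and $v\ge v'$. Let $R$ be the rectangle spanned by $p$ and $p'$. Let $R'$ be the part of the tile between the abscissas $u$ and $u'$ and below height $v'$. Then

$$d(p,p')=\beta(u,u')+\ell_{C\cap R'}(t)+\Phi_{C\cap R}(t), \tag{3.1}$$

where $\beta(u,u')$ is the length of the path along the bottom of the tile from $u$ to $u'$.

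Since $C$ meets each column in an interval, the column sums give the length of any one step in $O(1)$ operations. For a tile of side $k$, a pass of $O(k)$ operations along its bottom then makes every $\beta(u,u')$ available. If the tile is disjoint from $C$, the other two terms of (3.1) vanish. If it is contained in $C$, they come from the preparation in $O(\log n)$ operations. By Lemmas 2.4 and 3.1, step b) costs

$$O\big((m/s+n\log s)\log^2n\big)=\tilde O(m/s).$$

By Lemma 2.1, the values of $g_C^*$ are fractions in $[-U,U]$ with denominators at most $mU$. No trial value is of this form. The minimizer is therefore unique, and the path from step b) gives $S_C(t)$.

Distinct values of $g_C^*$ differ by at least $(mU)^{-2}$, which exceeds $t''-t'=2/Z$. Thus $g_C^*(z)$ is the only value between $t'$ and $t''$, and step c) is correct. It uses $O(\log mU)$ trial values. Every number stored is an average of the data or a multiple of $1/Z$, and has $O(\log mU)$ bits.

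For the last assertion, take $s$ within a factor of two of $\min(\sqrt q,n)$. ∎

A change in one observation affects one column and one standard square of each side. The preparation can therefore be repaired in $\tilde O(s^3+n)$ operations. With $s$ near $m^{1/4}$, any sequence of requests and changes, within the bound $U$, costs $\tilde O(m^{3/4})$ operations per item after the initial preparation.

## 4. A Lower Bound.

For two matrices $P$ and $P'$ with the same columns, consider the *min-plus product*

$$\min_h\,[P(i,h)+P'(j,h)]\qquad\text{for all } i,j. \tag{4.1}$$

The all-pairs shortest paths hypothesis is equivalent to the following statement (see Vassilevska Williams and Williams (2018)). There is no $\delta>0$ such that, for every fixed $\kappa$, the product of $N\times N$ integer matrices with entries bounded by $N^\kappa$ can be found in $O(N^{3-\delta})$ operations.

We shall read (4.1) from restricted solutions. The following lemma controls the shape of the minimizing lower sets.

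**Lemma 4.1.** Let the points of a rectangle carry costs which are positive below a certain row and negative above it. Then every lower set that is not a union of whole columns has greater total cost than some lower set that is.

**Proof.** Given a lower set $L$, let $h$ be the last column in which $L$ contains a point of nonpositive cost. Put $h=0$ if there is none. Let $L'$ consist of the first $h$ columns. The points of $L-L'$ have positive cost. The points of $L'-L$ lie in rows above that of the nonpositive point, and hence have negative cost. ∎

After subtracting a constant, we may assume that the entries of $P$ and $P'$ lie in $[-K,-1]$. Set them equal to zero outside their ranges of indices, and put

$$\nabla P(u,h)=P(u,h)-P(u-1,h)-P(u,h-1)+P(u-1,h-1).$$

Then $|\nabla P|\le2K$, and the sum of $\nabla P$ over $\{1,\ldots,i\}\times\{1,\ldots,h\}$ is $P(i,h)$.

The idea is clearest when $q$ is of the order of $m$. Let $P$ and $P'$ have $n/2$ rows and $n$ columns. Let all weights be one, and put $G=n(2K+1)$. Enter $\nabla P(u,\cdot)$ in the $u$th row above the horizontal midline of the grid, and $G+\nabla P'(v,\cdot)$ in the $v$th row below it. Let $R$ consist of the first $i$ rows above the midline and the first $j$ rows below it.

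At $t=Gj/(i+j)$, the numbers $g-t$ are positive below the midline and negative above it. Their sum over the first $h$ columns of $R$ is $P(i,h)+P'(j,h)$. By Lemmas 2.1 and 4.1, the set $S_R(t)$ ends at a column that attains (4.1). Bisection on the values of $g_R^*$ along one row finds this column.

For smaller $q$ we need matrices with few rows and many more than $n$ columns. The next lemma folds them into the square.

**Lemma 4.2.** Let $n\ge16$ and $1\le a\le n/8$, and put

$$\eta=n-2a-4,\qquad \rho=\lfloor n/(2a+4)\rfloor,\qquad b=\rho(\eta-1).$$

Given $a\times b$ matrices $P,P'$ with integer entries in $[-K,-1]$, one can construct in $O(m)$ operations integer data and weights on $X$, bounded by a fixed polynomial in $n$ and $K$, with the following property. The product (4.1) can be found from $O(\log n)$ successive batches, each of at most $a^2$ values $g_R^*(z)$ with $R$ a rectangle.

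**Proof.** Divide the columns of each matrix into $\rho$ groups of $\eta-1$. This gives matrices $P_r,P'_r$ for $1\le r\le\rho$, each of which we extend by zero. Put

$$\alpha=a+1,\qquad M=2K+1,\qquad H=6M\alpha\eta,\qquad \Omega=2H\alpha^2m,\qquad W=2M\alpha m .$$

From left to right, the grid has $\alpha$ *left columns*, a *left gate* column, $\eta$ *middle columns*, a *right gate* column, and $\alpha$ *right columns*. From the bottom, it has $\rho$ *bands* of $2\alpha+2$ rows. Any remaining rows are unused.

Read upward, a band consists of lower rows $v=1,\ldots,\alpha$, a central row, upper rows $u=1,\ldots,\alpha$, and a separating row. The values of $g$ in band $r$ are as follows.

| | left columns | left gate | middle column $h$ | right gate | right columns |
|---|---|---|---|---|---|
| separating row | $0$ | $\Omega$ | $0$ | $-\Omega$ | $0$ |
| upper row $u$ | $2H$ | $-H(2\alpha-2u+1)$ | $-M+\nabla P_r(u,h)$ | $0$ | $0$ |
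| central row | $0$ | $0$ | $0$ | $0$ | $0$ |
| lower row $v$ | $0$ | $0$ | $M-\nabla P'_r(v,h)$ | $H(2v-1)$ | $-2H$ |

The middle points of each central row have weight $W$. One middle point of each separating row has weight $(2H\alpha/M-\eta)W$. Call these points *heavy*. All other points have weight one.

Fix $1\le i,j\le a$. Let $R$ be the rectangle formed by all the bands, without the first $i$ left columns and with only the first $j$ right columns. Put

$$\tau=M(\alpha-i-j),\qquad t=\tau/W .$$

Define the *cost* of a heavy point $x$ to be $-\tau w(x)/W$, and that of any other point to be $g(x)$. Costs are integers. Since $|\tau|\le M\alpha$, the total cost of a set $L$ differs from $\ell_L(t)$ by less than $1/2$. Hence $S=S_R(t)$ has the least cost among the lower sets of $R$. We identify it in three steps.

1) *The band.* Call the part of an upper row of $R$ that ends at the left gate its *arm*. The arm of a lower row is the part that starts at the right gate. The complete arms cost

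$$H(2u-2i-1)\quad\text{and}\quad H(2v-2j-1) \tag{4.2}$$

respectively. All the arms of a band together cost $2H\alpha(\alpha-i-j)$, and its heavy points cost the negative of this. Its remaining entries sum to zero, since $\nabla P_r$ and $\nabla P'_r$ sum to zero along each row. A complete band therefore costs zero.

Apart from the entries $\pm\Omega$, each point has cost at most $2H\alpha^2$ in absolute value. A lower set that contains the entry $-\Omega$ of a separating row also contains the entry $\Omega$ of that row. Since $S$ has cost at most zero, it contains both entries or neither in every separating row.

Suppose that it contains them in the first $r-1$ bands only. In those bands $S$ can omit only points in right columns, whose costs are nonpositive. From the $r$th separating row upward, it can contain only points in left columns, whose costs are nonnegative.

Step 3 will exhibit a lower set of negative cost, so $r\le\rho$. Let $B_r$ be band $r$ of $R$ without its separating row. We have shown that the cost of $S$ is at least that of $S\cap B_r$. Conversely, any lower set of any $B_{r'}$ extends to a lower set of $R$ of equal cost, by adding the earlier bands. Thus $S\cap B_r$ has the least cost among the lower sets of all the $B_{r'}$.

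2) *The rows.* A lower set meets each arm in an initial segment. By (4.2) and the table, the cheapest segment is the whole arm when $u\le i$ or $v\le j$, respectively, and is empty otherwise. Any other segment costs at least $H$ more.

These choices can all be made together. For $0\le h\le\eta$, let $L(r,h)$ contain the lower rows $1,\ldots,j$ of $B_r$ in full. In the rows above them, through upper row $i$, let it contain the points of $R$ up to the left gate and the first $h$ middle points. This is a lower set of $B_r$, and it makes the cheapest choice in every arm.

The absolute costs outside the arms of $B_r$ add up to at most $5M\alpha\eta<H$. Therefore $S\cap B_r$ also makes the cheapest choice in every arm. It contains the lower rows $v\le j$ entirely and misses the upper rows $u>i$ entirely. The middle points of the remaining rows form a rectangle to which Lemma 4.1 applies, with the central row as the dividing row. Consequently $S$ agrees with some $L(r,h)$ on all the arms and middle points of $B_r$.

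3) *The column.* In $L(r,h)$ the arms cost $-H(i^2+j^2)$, and the middle points of the first $j$ lower rows cost $M\eta j$. The other middle points cost

$$h\,[M(\alpha-j)-\tau-Mi]+P_r(i,h)+P'_r(j,h).$$

The bracket vanishes by the choice of $\tau$. The cost of $L(r,h)$ is therefore

$$-H(i^2+j^2)+M\eta j+P_r(i,h)+P'_r(j,h),$$

which is negative. Only the last two terms depend on $(r,h)$. They vanish for $h=0$ and $h=\eta$ and are negative otherwise. Hence the pair $(r,h)$ belonging to $S$ attains (4.1).

List the middle points of the central rows, band by band and from left to right. Those with $g_R^*\le t$ form an initial segment, which ends at the $h$th point of band $r$. Bisection finds this point from $O(\log n)$ values of $g_R^*$. Running the $a^2$ bisections side by side gives the required batches. ∎

**Theorem 4.1.** Fix $0<\gamma\le1$ and $\epsilon>0$. Suppose that, for every fixed $\kappa$, any $q\le m^\gamma$ values $g_R^*(z)$ can be found in $O(m^{1+\gamma/2-\epsilon})$ operations, where the sets $R$ are rectangles in a square grid of $m$ points with integer data and weights bounded by $m^\kappa$. Then the all-pairs shortest paths hypothesis is false. For $\gamma=1$ it is enough to suppose this for equal weights.

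**Proof.** Let two $N\times N$ matrices with polynomially bounded integer entries be given. In Lemma 4.2 take $a=\lfloor n^\gamma/8\rfloor$, so that $b=\Theta(n^{2-\gamma})$. Choose $n=\Theta(N^{1/(2-\gamma)})$ large enough that $b\ge N$. Then

$$a^2\le m^\gamma,\qquad a=\Theta(m^{\gamma/2}),\qquad a=O(N),\qquad m=\Theta(aN).$$

Repeat columns until each matrix has $b$ of them. Divide the rows into groups of $a$, repeating rows to fill the last group. Apply Lemma 4.2 to each of the $O(N^2/a^2)$ pairs of groups. The total number of operations is

$$O\Big(\frac{N^2}{a^2}\,\big(m+m^{1-\epsilon}a\big)\log m\Big)=O\big(N^3(m^{-\gamma/2}+m^{-\epsilon})\log m\big).$$

Since $m\ge N$, this is $O(N^{3-\delta})$ for any $\delta<\min(\gamma/2,\epsilon)$.

For $\gamma=1$, use instead the construction preceding Lemma 4.2, with $n=2N$. ∎

## 5. An Example.

We use the data of Dykstra (1981), with unit weights. They become integers on multiplication by ten.

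| $j\backslash i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 4 | .1 | 2 | 7 | 6 |
| 3 | .1 | 6 | 5 | 6 |
| 2 | 5.2 | 0 | 5.2 | 5.5 |
| 1 | 1 | 5 | 3 | 4 |

Take $s=2$, and consider first the preparation of the lower left square $R$. Here $x=(1,2)$. The list of the bottom row $A$ has the values $1$ and $5$, each of weight one. The list of the right column $B$ has the single value $2.5$, of weight two. On $[2.5,5]$,

$$\Delta(t)=(1-t)-(6.2-2t)-2(2.5-t)=3t-10.2,$$

so $c=3.4$. The list of $R$ thus has the value $1$ with weight one and the value $3.4$ with weight three. In the same way, the upper left square has the values $.1$ and $4$, each of weight two.

Now let $C$ be the complement of the upper right square, which is Dykstra's set $L(3,3)$, and let $z=(2,2)$. The tiles are the four quarters of $X$. For legibility we use round trial values.

At $t=2.75$, the bottom side of the upper left tile has length $.2$. The stored list of this tile gives $\Phi=2(.1-2.75)=-5.3$. By (3.1), the distance from $(0,4)$ to $(2,2)$ is $-5.1$. Crossing the tile produces these labels.

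| exit | $(0,2)$ | $(1,2)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ |
|---|---|---|---|---|---|
| label | $0$ | $-4.6$ | $-5.1$ | $-2.6$ | $-2.6$ |

After the other three tiles have been crossed, $\lambda(4,0)=-5.1$. The corresponding path shows that $S_C(2.75)$ consists of the first column together with the points $(2,1)$ and $(2,2)$. At $t=2.25$ we obtain the first column alone, and further bisection does not separate the two extra points.

The level set of $z$ is therefore $\{(2,1),(2,2)\}$, and $g_C^*(z)=2.5$. This agrees with the restricted solution that Dykstra reaches by pooling.
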